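# SUPERLINEAR CONVERGENCE OF NEWTON'S METHOD AT SINGULAR POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method is expected to converge only linearly to a root at which the derivative is singular. We ask how fast the unmodified method can converge when null sets of starting points are disregarded. We construct a polynomial map of $\mathbb R^4$ whose derivative is singular at its only root and nowhere else, and for which the method converges with order 24 from every starting point. We also consider the roots with one-dimensional null space covered by the convergence theorems of Decker, Keller and Kelley, and Newton sequences that stay near such a root. If the map is analytic and the multiplicity is $\mu$, order $\mu$ occurs only on a null set. For $\mu\ge3$ every smaller order occurs on an open set for a suitable polynomial map, while for $\mu=2$ almost every such sequence has linear rate $\frac12$. For $C^\infty$ maps the order has no bound, even at a double root.

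## 1. Introduction.

Let $F$ map a neighborhood of the origin of a real Banach space $E$ into $E$, with $F(0)=0$. Newton's method generates the sequence

$$z_{k+1}=z_k-F'(z_k)^{-1}F(z_k),\qquad k=0,1,\cdots.\tag{1.1}$$

In speaking of a Newton sequence we assume that $F'(z_k)$ is invertible whenever $z_k\ne0$. A sequence that reaches the root is continued by zeros. A sequence tending to $0$ has *order at least* $q>1$ if, for some $K$ and all large $k$,

$$\|z_{k+1}\|\le K\|z_k\|^q.\tag{1.2}$$

The root is *singular* if $F'(0)$ is not invertible. In one variable, the error at a root of multiplicity $\mu\ge2$ is eventually reduced by a factor close to $(\mu-1)/\mu$ at each step.

This linear behavior was carried over to systems by Rall [11], Reddien [13], Griewank [6], and Decker, Keller and Kelley [3]. In [3] the space is split into the null space $N$ of $F'(0)$ and a complement $X$. Writing $z=(x,y)$ with $x\in X$ and $y\in N$, the authors prove linear convergence in regions of the form

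$$W=\{(x,y)\mid 0<|y|\le\rho,\ \|x\|\le\theta|y|^m\},\tag{1.3}$$

where $m$ depends on the leading Taylor coefficients of $F$. Many ways of recovering superlinear convergence have been proposed, among them lengthened steps [3], [9], deflation [10], Anderson acceleration [2] and homotopy endgames [8]. Each of these changes the iteration or the equations.

Less is known about (1.1) outside such regions. Griewank and Osborne [7] showed that at irregular singularities in the plane the iterates may converge linearly with other ratios, diverge, or behave chaotically. The work closest to ours is that of Yamagishi [16]. At a generic double root of a holomorphic map of two variables he found a Cantor family of curves consisting of quadratically convergent starting points. Thus fast sequences can exist, on a thin set.

We ask whether that set must be thin. How fast can the unmodified method converge to a singular root from a set of starting points of positive measure? We know of no earlier example of order greater than one on an open set at an isolated singular root, and of no earlier bound in terms of the multiplicity.

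In § 2 we describe a class of roots which includes those of the convergence theorems of [3] when $\dim N=1$. In § 3 we prove that if $F$ is analytic and such a root has multiplicity $\mu$, then

$$\sum_{k=0}^\infty\mu^{-k}\log\frac1{\|z_k\|}<\infty\tag{1.4}$$

for almost every Newton sequence that stays near the root. This excludes order $\mu$. It also shows that almost every such sequence has rate $\frac12$ at an analytic double root, in any dimension and with no genericity assumption. In § 4 we show that the bound is sharp for every $\mu\ge3$: each order below $\mu$ is attained on an open set by some polynomial map in the class. So a higher multiplicity permits faster convergence. In § 5 we show that the bound fails completely for $C^\infty$ maps.

In § 6 we leave this class and construct a singular root to which *every* Newton sequence converges superlinearly. Two explicit systems are given in § 7. We do not know whether (1.4) holds at singular roots outside the class of § 2.

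## 2. Newton's method near the root.

We assume that $F'(0)$ is a Fredholm operator of index zero with $\dim N=1$. We write $E=X\times\mathbb R$ and $\|z\|=\max(\|x\|,|y|)$. Multiplying $F$ on the left by an isomorphism does not change (1.1), so we may suppose that

$$F(x,y)=\bigl(x+h(x,y),\ f(x,y)\bigr),\qquad h,\ f=O(\|z\|^2).\tag{2.1}$$

The first equation of $F=0$ defines a curve $x=x(y)$. The *multiplicity* of the root is the order to which $f(x(y),y)$ vanishes.

Let $\mu\ge2$ and $m\ge1$ be integers, and put $[z]=\max(\|x\|^{1/m},|y|)$. We say that the root has *type* $(\mu,m)$ if, for some $\kappa\neq0$,

$$h(z)=O([z]^{m+1}),\qquad f(z)=O([z]^\mu),\qquad f(0,y)=\kappa y^\mu+O(y^{\mu+1}).\tag{2.2}$$

In that case $x(y)=O(y^{m+1})$, and the multiplicity is $\mu$. Every double root has type $(2,1)$.

In the notation of [3], $f_x$ and $f_y$ vanish to orders $c$ and $d$, while $h(0,y)$ and $f(0,y)$ vanish to orders $\bar b+1$ and $\bar d+1$. Give $y$ weight $1$ and $x$ weight $m=1+\bar d-\min(c,d)$. A Taylor term containing $x$ then has weight at least $\bar d+1$ in $f$, and at least $m+1$ in $h$. Hence the root has type $(\bar d+1,m)$ whenever

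$$\bar d<\bar b+\min(c,d).\tag{2.3}$$

This inequality follows from the hypotheses of each of Theorems 5.1, 5.9, 6.1 and 6.20 of [3].

For the rest of this section and in § 3, $F$ is analytic, the root has type $(\mu,m)$, and $f$ is scaled so that $\kappa=1$. We extend $F$ holomorphically to a neighborhood of $0$ in the complexification of $E$. The conditions (2.2) say that certain Taylor terms vanish, so they remain true for complex $z$. Cauchy's estimates give

$$h_x=O([z]),\qquad h_y=O([z]^m),\qquad f_x=O([z]^{\mu-m}),\qquad f_y=O([z]^{\mu-1}).$$

The Newton iterate $z^+=(x^+,y^+)$ of $z$ solves $F'(z)z^+=F'(z)z-F(z)$. Block elimination gives

$$x^+=\alpha_0(z)+\alpha_1(z)y^+,\qquad Q(z)\,y^+=P(z),\tag{2.4}$$

where

$$\alpha_0=(I+h_x)^{-1}(h_xx+h_yy-h),\qquad \alpha_1=-(I+h_x)^{-1}h_y,$$

$$Q=f_y+f_x\alpha_1,\qquad P=f_xx+f_yy-f-f_x\alpha_0.$$

Here $Q$ is the Schur complement of [3], and $F'(z)$ is invertible exactly when $Q(z)\ne0$. All four functions are holomorphic near $0$, and $P(0)=Q(0)=0$. There is a constant $K$ such that, for small $z$ and all $\eta\in\mathbb C$,

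$$\|\alpha_0(z)+\alpha_1(z)\eta\|\le K[z]^m([z]+|\eta|),\qquad |Q(z)|\le K\|z\|.\tag{2.5}$$

Moreover $P=O([z]^\mu)$ and $Q=O([z]^{\mu-1})$. On $x=0$ their leading terms are $(\mu-1)y^\mu$ and $\mu y^{\mu-1}$. The Schwarz lemma in the variable $x$ therefore gives, for $\|x\|<|y|^m$,

$$P=(\mu-1)y^\mu(1+\epsilon_1),\qquad Q=\mu y^{\mu-1}(1+\epsilon_2),\qquad \epsilon_1,\epsilon_2=O\bigl(|y|+\|x\|/|y|^m\bigr).\tag{2.6}$$

We fix $\theta$ and then $\rho$ in $(0,1)$, so small that these estimates apply for $[z]\le\rho$, that $|\epsilon_i|\le1/(8\mu)$ on the complex region $W$ of (1.3), and that $2K\rho\le3^{-m}\theta$.

Part (a) of the next lemma is essentially in [3]. For part (b) at planar double roots, compare [16].

**LEMMA 2.7.** (a) *If $z\in W$, then $z^+\in W$ and $|y^+|\ge|y|/3$. A Newton sequence that enters $W$ converges to $0$, with*

$$\lim_{k\to\infty}\frac{\|z_{k+1}\|}{\|z_k\|}=\frac{\mu-1}{\mu}.\tag{2.8}$$

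(b) *A Newton sequence that stays in $[z]\le\rho$ and never enters $W$ satisfies*

$$\theta[z_k]^m\le\|x_k\|,\qquad [z_{k+1}]\le\tfrac13[z_k],\qquad [z_{k+1}]^m\le\frac{2K}\theta[z_k]^{m+1}.\tag{2.9}$$

*Proof.* On $W$ we have $[z]=|y|$, and (2.6) gives $\frac13|y|\le|y^+|\le(1-\frac1{2\mu})|y|$. By (2.5),

$$\|x^+\|\le2K|y|^{m+1}\le2K3^m|y|\,|y^+|^m\le\theta|y^+|^m.$$

Thus $W$ is invariant, $y_k\to0$, and $\|x_k\|/|y_k|^m\to0$. Now (2.8) follows from (2.6).

In (b), the first inequality holds because $z_k\notin W$. Combining it with (2.5) gives

$$\theta[z_{k+1}]^m\le K[z_k]^m([z_k]+[z_{k+1}]).$$

The right side is at most $2K\rho[z_k]^m$, which proves the second inequality. The third then follows from the same display. □

We call the sequences in (b) *fast*.

## 3. An upper bound for the order.

We shall construct a logarithmic potential that is very negative at the starting point of any very fast sequence. The construction adapts the Green function of a rational map [14]; see [4] for a local theory near points of indeterminacy. Since the Newton map is only defined near the root, the potential has to be cut off at every step. We arrange that the resulting losses are summable.

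An upper semicontinuous function with values in $[-\infty,\infty)$ is called *plurisubharmonic* if its composition with every holomorphic map of a disc is subharmonic or identically $-\infty$. This property is local. It is preserved by sums, maxima, positive multiples and holomorphic substitutions.

Fix $\lambda>1$ with $\lambda^2m<m+1$. Starting from a small $b_0\in(0,\rho)$, define

$$a_k=b_k^\lambda,\qquad b_{k+1}=\frac{a_k}4,\qquad \xi_k=\theta a_k^m,\qquad L_k=\frac12\log\frac{b_k}{a_k},\qquad \varepsilon_k=\frac1{L_k}.\tag{3.1}$$

Then $L_k\ge\lambda^kL_0$ and $\xi_{k+1}=\theta4^{-\lambda m}b_k^{\lambda^2m}$. We may therefore take $b_0$ so small that

$$\sum_{k}\varepsilon_k\le\tfrac12,\qquad K^2b_0\le1,\qquad 2Kb_k^{m+1}<\xi_{k+1}\quad\text{for all }k.\tag{3.2}$$

Let $\mathcal P_k$ be the set of plurisubharmonic functions on the complex open set

$$V_k=\{\|x\|<\xi_k\}\cup\{|y|>b_k\}$$

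that equal $\log|y|$ where $|y|>b_k$. By the maximum principle in $y$, each of them is at most $\log\max(|y|,b_k)$.

**LEMMA 3.3.** *For every $\phi\in\mathcal P_{k+1}$ there is a $\tilde\phi\in\mathcal P_k$ such that $\tilde\phi(0)=-\infty$ and*

$$\tilde\phi(z)\le\frac{1-\varepsilon_k}{\mu}\bigl(\phi(z^+)+\log|Q(z)|\bigr)\tag{3.4}$$

*whenever $\|x\|<\xi_k$, $|y|<a_k$ and $Q(z)\ne0$.*

*Proof.* Let $B=\{\|x\|<\xi_k,\ |y|<b_k\}$, and let $z\in B$ with $Q(z)\neq0$. If $|y^+|\le b_{k+1}$, then $\|x^+\|<\xi_{k+1}$ by (2.5) and (3.2). Hence $z^+\in V_{k+1}$ in all cases. Define $\psi$ on $B$ by

$$\mu\psi+\log(\mu-1)=\begin{cases}\phi(z^+)+\log|Q(z)|&\text{if }Q(z)\ne0,\\ \log|P(z)|&\text{if }Q(z)=0.\end{cases}$$

This function is plurisubharmonic where $Q\ne0$. Near a point with $Q=0$ and $P\neq0$ we have $|P|>b_{k+1}|Q|$, so the right side equals $\log|P|$ in a full neighborhood. Everywhere on $B$ the right side is at most $\log\max(|P|,b_{k+1}|Q|)$. Thus $\psi$ tends to its value $-\infty$ at a common zero of $P$ and $Q$, and the sub-mean value inequality is trivial there. It follows that $\psi$ is plurisubharmonic on $B$.

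The points of $B$ with $|y|\ge a_k$ lie in $W$. For them $|y^+|\ge a_k/3>b_{k+1}$, so that $\mu\psi=\log|P/(\mu-1)|$. By (2.6),

$$\bigl|\psi-\log|y|\bigr|\le\tfrac12\qquad\text{for }a_k\le|y|<b_k.$$

Put $r=(a_kb_k)^{1/2}$ and $w=(1-\varepsilon_k)\psi+\varepsilon_k\log r$. Then

$$w-\log|y|=(1-\varepsilon_k)(\psi-\log|y|)-\varepsilon_k\log\frac{|y|}r.$$

As $|y|$ runs from $a_k$ to $b_k$, the quantity $\varepsilon_k\log(|y|/r)$ runs from $-1$ to $1$. So, uniformly in $x$, we have $w>\log|y|$ near the inner edge of this annulus and $w<\log|y|$ near its outer edge. Consequently

$$\tilde\phi=\begin{cases}w&\text{if }|y|\le a_k,\\ \max(w,\log|y|)&\text{if }a_k<|y|<b_k,\\ \log|y|&\text{if }|y|\ge b_k\end{cases}$$

belongs to $\mathcal P_k$. It satisfies (3.4) because $r<1$ and $\mu-1\ge1$. Finally, $\tilde\phi(0)=-\infty$ because $P(0)=Q(0)=0$. □

Let $\Omega$ be the real neighborhood $\{\|x\|<\xi_0,\ |y|<a_0\}$. Let $S$ be the set of starting points of fast sequences that stay in $\Omega$, and put

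$$\Lambda(z_0)=\sum_{k=0}^\infty\mu^{-k}\log\frac1{\|z_k\|}\in(0,\infty].\tag{3.5}$$

Both $S$ and $\Lambda$ are Borel. We call a Borel set *null* if it meets every line parallel to $N$ in a set of measure zero. A null set has empty interior, and in finite dimensions it has Lebesgue measure zero.

**THEOREM 3.6.** *Let $F$ be analytic, with a root of type $(\mu,m)$. Then for every $x\in X$,*

$$\int_{\{y\,\mid\,(x,y)\in S\}}\exp\Bigl(\frac{\Lambda(x,y)}{8\mu}\Bigr)\,dy\le4.\tag{3.7}$$

*In particular, among the Newton sequences that stay in $\Omega$, those that violate (1.4) start in a null set. So do those of order at least $\mu$.*

*Proof.* Let $z_0\in S$. We first show by induction that $\|x_k\|<\xi_k$ and $|y_k|<a_k$. If this holds for $k$, then (2.5), (2.9) and (3.2) give $\|x_{k+1}\|\le2Kb_k^{m+1}<\xi_{k+1}$. The first inequality of (2.9) then gives $|y_{k+1}|<a_{k+1}$.

Fix $n$ and put $\phi_n=\log|y|$. For $k=n-1,\cdots,0$, let $\phi_k\in\mathcal P_k$ be obtained from $\phi_{k+1}$ by Lemma 3.3. These functions do not depend on $z_0$. By (2.5) and (3.2) we have $|Q(z_k)|\le\|z_k\|^{1/2}$, and so

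$$\phi_k(z_k)\le\frac{1-\varepsilon_k}\mu\Bigl(\phi_{k+1}(z_{k+1})+\tfrac12\log\|z_k\|\Bigr).$$

If $z_k=0$, both sides are $-\infty$. Since $\phi_n(z_n)\le0$ and $\prod(1-\varepsilon_k)\ge\frac12$, we obtain

$$\phi_0(z_0)\le-\frac1{4\mu}\sum_{k=0}^{n-1}\mu^{-k}\log\frac1{\|z_k\|}.\tag{3.8}$$

Now fix $x$ with $\|x\|<\xi_0$. The function $\phi_0(x,\cdot)$ is subharmonic on $\mathbb C$ and equals $\log|y|$ outside a disc. By the Riesz decomposition theorem [12], there is a probability measure $\nu$ with

$$\phi_0(x,y)=\int\log|y-\zeta|\,d\nu(\zeta).$$

Jensen's inequality gives

$$\int_{-1}^1e^{-\phi_0(x,y)/2}\,dy\le\sup_{\zeta\in\mathbb C}\int_{-1}^1|y-\zeta|^{-1/2}\,dy=4.$$

We insert (3.8) and let $n\to\infty$. Monotone convergence yields (3.7).

A sequence that enters $W$ satisfies (1.4) by (2.8), so the second assertion follows. If (1.2) holds with $q=\mu$, then $t_k=K^{1/(\mu-1)}\|z_k\|$ eventually satisfies $t_{k+1}\le t_k^\mu<1$. The terms of (3.5) are then bounded away from zero, and $\Lambda=\infty$. □

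**COROLLARY 3.9.** *At a double root of an analytic map (2.1), every Newton sequence that stays in $\Omega$ converges to the root. Outside a null set of starting points it does so with linear rate $\frac12$.*

*Proof.* Here $m=1$, so a fast sequence has order at least $2=\mu$ by (2.9). Apply Theorem 3.6 and Lemma 2.7. □

The restriction to sequences that stay in $\Omega$ can often be removed. Suppose $F$ is analytic on a connected open subset of $\mathbb R^n$, and the Jacobian determinant of the Newton map is not identically zero. Then the Newton map is a local diffeomorphism almost everywhere, and preimages of sets of measure zero have measure zero. In this case (1.4), and the rate $\frac12$ when $\mu=2$, hold for Lebesgue almost every starting point whose sequence converges to the root.

## 4. Sharpness of the bound.

We begin with a regular system and adjoin one singular equation. The new unknown will follow a parabola so closely that it inherits the speed of the regular system. We write $x=(s_1,\cdots,s_n)$ and $u=y-s_1^2$, and use the maximum norm.

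**LEMMA 4.1.** *Let $\mu\ge2$. Let $A$ be a polynomial map of $\mathbb R^n$ with $A(0)=0$ and $A'(0)=I$, whose Newton map $M$ satisfies $M_1=0$ on $s_1=0$. Then there are a polynomial $f(x,y)$, a function $g(x)$ analytic near $0$, and a $\delta>0$ with the following properties.*

(i) *The map $F=(A,f)$ has a root of type $(\mu,1)$ at $0$.*

(ii) *If $\|x\|\le\delta$ and $|u|\le\delta s_1^2$, then $|f_y|\ge s_1^{2\mu-2}$.*

(iii) *If $\|x\|\le\delta$, $z'=(M(x),y')$ and $u'=y'-M_1(x)^2$, then*

$$f(z)+f'(z)(z'-z)=f_y(z)\,u'-g(x)\,u^\mu.\tag{4.2}$$

*Proof.* Define the derivation $\mathcal Dc=c'(x)(x-M(x))$. By hypothesis $\mathcal Ds_1=s_1\omega$, where $\omega$ is rational and $\omega(0)=1$. Put $e=(s_1-M_1)^2=s_1^2\omega^2$. A direct computation gives

$$du(z)(z'-z)=u'-u+e.\tag{4.3}$$

For $f=\sum_{j=0}^\mu c_j(x)u^j$, with $c_{\mu+1}=0$, the left side of (4.2) is therefore

$$f_yu'-\sum_{j=0}^\mu\bigl[(\mathcal D+j-1)c_j-(j+1)e\,c_{j+1}\bigr]u^j.$$

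So (4.2) holds, with $g=(\mathcal D+\mu-1)c_\mu$, provided that

$$c_{j+1}=\frac{(\mathcal D+j-1)c_j}{(j+1)e},\qquad 0\le j<\mu.\tag{4.4}$$

With $c_j=s_1^{2(\mu-j)}\gamma_j$ this recursion reads

$$\gamma_{j+1}=\frac{\bigl(2(\mu-j)\omega+j-1\bigr)\gamma_j+\mathcal D\gamma_j}{(j+1)\,\omega^2}.\tag{4.5}$$

If $\gamma_0(0)=1$, it follows that $\gamma_j(0)=\binom{2\mu-1}j$.

We now choose $\gamma_0$ so that all the $\gamma_j$ are polynomials. Let $\Delta=\det A'$. By Cramer's rule $\Delta\mathcal D$ maps polynomials to polynomials, and $\Delta\omega$ is a polynomial. Put $\Theta=\Delta^2\omega$, so that $\omega^{-2}=\Delta^4/\Theta^2$. If $\gamma_j$ is a polynomial divisible by $\Theta^l$ with $l\ge3$, then (4.5) shows that $\gamma_{j+1}$ is a polynomial divisible by $\Theta^{l-3}$. We take $\gamma_0=\Theta^{3\mu}$.

Then $f=\gamma_\mu(0)y^\mu+O(\|z\|^{\mu+1})$, which gives (i). Finally,

$$f_y=s_1^{2\mu-2}\sum_{j=1}^\mu j\gamma_j(x)\,(u/s_1^2)^{j-1}$$

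and $\gamma_1(0)=2\mu-1>1$, which gives (ii). □

For $\mu\ge3$ let $q_n$ be the positive root of

$$(\mu-1)(q^{-1}+q^{-2}+\cdots+q^{-n})=1.\tag{4.6}$$

Then $q_1=\mu-1$, and $q_n$ increases to $\mu$. These numbers are familiar as the orders of Traub's interpolatory iterations with memory [15].

**THEOREM 4.7.** *For all $\mu\ge3$ and $n\ge1$ there is a polynomial map of $\mathbb R^{n+1}$ with a root of type $(\mu,1)$ and the following property. Every neighborhood of the root contains a nonempty open set of starting points whose Newton sequences stay in that neighborhood, converge to the root, and satisfy*

$$\lim_{k\to\infty}\frac{\log\|z_{k+1}\|}{\log\|z_k\|}=q_n.\tag{4.8}$$

*For $n=1$ we have, more precisely, $\|z_{k+1}\|/\|z_k\|^{\mu-1}\to\mu-2$.*

*Proof.* Write $d=\mu-1$ and $q=q_n$. With the convention $s_{n+1}=1$, put

$$A_i=s_i+p_i,\qquad p_i=s_1^ds_{i+1},\qquad i=1,\cdots,n.$$

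Since $d\ge2$, we have $A'(0)=I$. The first Newton equation shows that $M_1=0$ on $s_1=0$. We take $F=(A,f)$ from Lemma 4.1.

Let $T_{ij}$ be the exponent of $s_j$ in $p_i$, and let $d_i\in\{d,d+1\}$ be the degree of $p_i$. The matrix $T$ is irreducible and $T_{11}>0$, so $T$ is primitive. By (4.6), the positive vector $v$ with $v_i=d\sum_{j=1}^{n-i+1}q^{-j}$ satisfies $v_1=1$ and $Tv=qv$.

For $x$ with positive coordinates, the Newton equations for $A$ are

$$M_i+p_i\sum_jT_{ij}\frac{M_j}{s_j}=(d_i-1)p_i.$$

Suppose $\eta=\max_ip_i/s_i$ is small. These equations are then uniquely solvable, with $M_j/s_j=O(\eta)$. Hence $M_i/p_i=d_i-1+O(\eta)$ lies in $[\frac12,d+1]$. In the coordinates $\ell_i=-\log s_i$ this says that

$$|\ell_i^+-(T\ell)_i|\le Cv_i,\qquad C=\frac{\log(d+1)}{\min_jv_j}.\tag{4.9}$$

Put $\epsilon=u/s_1^2$ and $\sigma=4q/(\mu-q)$. For large $t$, consider the nonempty open set of starting points

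$$|\ell_i-tv_i|<Cv_i\quad(i=1,\cdots,n),\qquad |\epsilon|<e^{-\sigma t}.$$

We claim that the $k$th iterate is defined and satisfies

$$|\ell_i^{(k)}-tq^kv_i|\le(2q^k-1)Cv_i,\qquad |\epsilon^{(k)}|\le e^{-\sigma tq^k}.\tag{4.10}$$

Assume this for some $k$. Then

$$\log(s_i/p_i)=(T\ell)_i-\ell_i\ge v_iq^k\bigl[(q-1)t-2C(q+1)\bigr].$$

So $\eta$ is small, uniformly in $k$, and (4.9) applies. Since $q\ge2$, we have $q(2q^k-1)+1\le2q^{k+1}-1$. This gives the first inequality of (4.10) for $k+1$.

By Lemma 4.1(ii), $\det F'=f_y\det A'$ is nonzero. By (4.2), $u^+=gu^\mu/f_y$. For large $t$ we have $|g|s_1^2\le1$ and $\ell_1^{(k+1)}\le2tq^{k+1}$, and hence

$$|\epsilon^+|\le\frac{|g|\,s_1^2\,|\epsilon|^\mu}{(s_1^+)^2}\le\exp\bigl(-\sigma t\mu q^k+4tq^{k+1}\bigr)=e^{-\sigma tq^{k+1}}.$$

This proves the claim. In particular the sequence tends to $0$, and it stays in any given neighborhood of $0$ if $t$ is large.

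The errors in (4.9) are bounded, and $(T/q)^k$ converges to a projection onto $v$ by the Perron–Frobenius theorem. Therefore $q^{-k}\ell^{(k)}$ converges to a multiple of $v$. This multiple is positive by (4.10). Since $|y|\le2s_1^2\le s_1$ along the sequence, $\|z_k\|=\|x_k\|$, and (4.8) follows. For $n=1$, use $M(s)=(d-1)s^d/(1+ds^{d-1})$. □

Theorems 3.6 and 4.7 and Corollary 3.9 settle the question of § 1 for analytic roots of type $(\mu,m)$ and sequences that stay near them. The supremum, over all such maps, of the orders attained on non-null sets is $\mu$ when $\mu\ge3$, and it is not attained. When $\mu=2$, no order greater than one is attained.

## 5. Maps that are not analytic.

The results of [3] need only finitely many derivatives. Those of § 3 fail even with infinitely many. The reason is that a contact of high order can be made into an exact coincidence by a very small smooth perturbation, an idea used for homoclinic tangencies in [5].

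**THEOREM 5.1.** *Let $\mu\ge2$ and $q\ge2$ be integers. There is a $C^\infty$ map of $\mathbb R^3$ with a root of type $(\mu,1)$ and the following property. Every neighborhood of the root contains a nonempty open set of starting points whose Newton sequences stay in that neighborhood, converge to the root, and satisfy $\|z_{k+1}\|/\|z_k\|^q\to q-1$.*

*Proof.* Apply Lemma 4.1 to the scalar map $A(s)=s+s^q$, and put

$$F_0(s,w,y)=\bigl(A(s),\ w,\ f(s,y)\bigr).$$

In this proof subscripts on $s,w,y,u$ count iterations. The map $M(s)=(q-1)s^q/(1+qs^{q-1})$ is increasing for $s>0$, and $0<M(s)<s$. The arc

$$\Pi=\{(s,0,s^2)\mid0<s\le\delta\}$$

is invariant under the Newton map of $F_0$, and sequences on $\Pi$ have the asserted rate. We shall modify $F_0$ so that open sets land on $\Pi$.

Choose disjoint nondegenerate compact intervals $J_1,J_2,\cdots$ in $(M(\delta),\delta)$. The intervals $I_{n,j}=M^{n+j}(J_n)$, for $n\ge1$ and $j\ge0$, are pairwise disjoint. For each $n$ we add to the last two components of $F_0$ a smooth term, supported where $s\in I_{n,0}\cup\cdots\cup I_{n,n}$. Its $C^n$ norm on the ball of radius $n$ will be at most $2^{-n}$. The sum of these terms is then smooth and has zero Taylor series at $0$, so the type of the root is unchanged.

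Fix $n$ and an interior point $\sigma_0$ of $I_{n,0}$, and put $\sigma_j=M^j(\sigma_0)$. Let $\chi_j(s)$ be a smooth function supported in $I_{n,j}$ and equal to $1$ near $\sigma_j$. To the second component we add

$$\eta s\Bigl(\chi_0(s)\,y+\sum_{j=1}^{n-1}\chi_j(s)\,w\Bigr),\tag{5.2}$$

with $0<\eta<1/n$ so small that the norm of this term is at most $2^{-n-1}$.

Start with $(s_0,u_0)$ near $(\sigma_0,0)$ and $|w_0|<1/n$. The first $n$ steps are defined. During them $s$ and $y$ evolve as they do for $F_0$, so that $u_n=O(|u_0|^{\mu^n})$. The second Newton equation gives

$$w_1=\eta(s_0y_0-s_1y_0-s_0y_1),\qquad w_{j+1}=\frac{\eta(s_j-s_{j+1})}{1+\eta s_j}\,w_j\quad(1\le j<n).$$

On $u_0=0$ we have $\partial y_1/\partial u_0=0$, and hence $\partial w_n/\partial u_0\ne0$. Thus $(s_0,u_0)\mapsto(s_n,w_n)$ is a local analytic diffeomorphism. It carries $u_0=0$ to a curve $w=\Gamma(s)$. The $n$th iterates therefore lie on a surface $u=\Psi(s,w)$, where $\Psi$ is analytic and vanishes to order at least $\mu^n$ on this curve.

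With $e=(s-M(s))^2$, put

$$R=e-\Psi-(M(s)-s)\Psi_s+w\Psi_w,\qquad G=\frac{g\,\Psi^\mu}{R}.$$

On the curve, $R=e>0$. So $G$ is analytic near $(\sigma_n,\Gamma(\sigma_n))$ and vanishes on the curve to order at least $\mu^{n+1}>n$. To the third component we add

$$\chi_n(s)\,\chi\Bigl(\frac{w-\Gamma(s)}\tau\Bigr)\,G(s,w)\,\bigl(u-\Psi(s,w)\bigr).\tag{5.3}$$

Here $\chi$ is a fixed smooth function of compact support, equal to $1$ near $0$, and the support of $\chi_n$ is taken small. The $C^n$ norm of (5.3) on bounded sets is $O(\tau^{\mu^{n+1}-n})$. We choose $\tau$ so that it is at most $2^{-n-1}$ on the ball of radius $n$.

If $(s_0,u_0)$ is close enough to $(\sigma_0,0)$, both cutoffs in (5.3) equal $1$ near $z_n$, and $f_y+G\ne0$ there. The next step is therefore defined, with $s_{n+1}=M(s_n)$ and $w_{n+1}=0$. By (4.2) and (4.3), the third Newton equation at $z_n$ is

$$f_yu_{n+1}-g\Psi^\mu+G\,(u_{n+1}+R)=0.$$

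Hence $u_{n+1}=0$, and $z_{n+1}\in\Pi$. From then on $s_j\in I_{n,j}$ with $j>n$, where nothing has been modified, so the sequence stays on $\Pi$. Finally, for large $n$ all these iterates lie in any prescribed neighborhood of $0$. □

## 6. Superlinear convergence from every starting point.

At a root of type $(\mu,m)$ the region $W$ always carries linearly convergent sequences. At other singular roots there may be no such sequences at all.

We use three auxiliary equations whose residuals record the previous Newton step. The last equation uses this record to lengthen the next step. That auxiliary variables can change the speed of Newton's method at regular roots is the basis of the lifted Newton method [1].

Let $z=(s_2,s_3,s_4,y)\in\mathbb R^4$ and $u_j=y^j-s_j$. Consider

$$F=(u_2,u_3,u_4,f),\tag{6.1}$$

where $f$ is a polynomial in $y$ and $u=(u_2,u_3,u_4)$. We write $\partial$ for differentiation with respect to $y$ at fixed $u$. Then $\det F'=\pm\partial f$. The Newton step changes each $u_j$ by $-u_j$ to first order, so

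$$y-y^+=\frac{f-u\cdot f_u}{\partial f},\qquad s_j^+=y^j+jy^{j-1}(y^+-y).\tag{6.2}$$

Expanding the second formula, we find that after one step the iterate lies on the surface $\Sigma$ parametrized by $(y,\delta)$ through

$$u_2=\delta^2,\qquad u_3=3y\delta^2+2\delta^3,\qquad u_4=6y^2\delta^2+8y\delta^3+3\delta^4.\tag{6.3}$$

For $k\ge1$ the parameters of $z_k$ are $y_k$ and $\delta_k=y_{k-1}-y_k$.

**LEMMA 6.4.** *Let $r\ge4$ be even and $\beta>(r-1)^{r-1}$. Suppose that on $\Sigma$*

$$\partial f=(r+1)y^r+\beta\delta^r,\qquad f-u\cdot f_u=y^{r+1}+\beta y\delta^r.\tag{6.5}$$

*Then $0$ is the only root of $F$. It has a one-dimensional null space and multiplicity $r+1$. From every point at which $F'$ is invertible, the Newton sequence is defined and converges to $0$. It either reaches $0$ within two steps or satisfies*

$$\lim_{k\to\infty}\frac{\|z_{k+1}\|}{\|z_k\|^r}=0.\tag{6.6}$$

*Proof.* The curve $u=0$ is the part of $\Sigma$ where $\delta=0$, and there $f=y^{r+1}$. This gives the assertions about the root. Also $\partial f>0$ on $\Sigma\setminus\{0\}$, so the iteration can always be continued after the first step. By (6.2) and (6.5), for $k\ge1$ and $z_k\neq0$,

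$$y_{k+1}=\frac{r\,y_k^{r+1}}{(r+1)y_k^r+\beta\delta_k^r},\qquad \delta_{k+1}=\frac{y_k\,(y_k^r+\beta\delta_k^r)}{(r+1)y_k^r+\beta\delta_k^r}.$$

If $y_1=0$, then $z_2=0$. Otherwise $y_k\ne0$ for all $k\geq 1$, and $t_k=\delta_k/y_k$ satisfies

$$t_{k+1}=\frac{1+\beta t_k^r}{r},\qquad y_{k+1}=\frac{y_k}{1+t_{k+1}}.\tag{6.7}$$

The minimum of $1+\beta t^r-rt$ over $\mathbb R$ is $1-(r-1)\beta^{-1/(r-1)}$, which is positive. Hence $t_k\to+\infty$ and $y_k\to0$.

Since $1+t_{k+1}\sim(\beta/r)(1+t_k)^r$ and $1+t_k=y_{k-1}/y_k$, we get

$$\frac{y_{k+1}}{y_k^r}\sim\frac r\beta\cdot\frac{y_k}{y_{k-1}^r}.$$

As $\beta>r$, it follows that $y_{k+1}/y_k^r\to0$. By (6.2), the coordinate $s_j$ of $z_k$ is asymptotic to $(1-j)y_{k-1}^j$. Thus $\|z_k\|\sim y_{k-1}^2$, and (6.6) follows. □

It remains to satisfy (6.5) while keeping $F'$ invertible off the root.

**THEOREM 6.8.** *There is a polynomial map $F:\mathbb R^4\to\mathbb R^4$ whose only root is $0$, and whose derivative is singular at $0$ and at no other point. For every $z_0\ne0$ the Newton sequence is defined, converges to $0$, and has order at least $24$.*

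*Proof.* Put

$$U=3u_2u_4-2u_3^2,\qquad V=u_2^3,\qquad H=u_4-4yu_3+6y^2u_2-3u_2^2.$$

Substitution of (6.3) shows that $U=V=\delta^6$ and $H=0$ on $\Sigma$. Define

$$f=y^{25}+\beta y\,a(u)+yH^6,\qquad a=(3U-2V)^4+(U-V)^4.\tag{6.9}$$

As polynomials in $u$, $U$ and $V$ are homogeneous of degrees $2$ and $3$. Hence $u\cdot\nabla(3U-2V)=6(U-V)$, which vanishes on $\Sigma$. So $a=\delta^{24}$ and $u\cdot\nabla a=0$ on $\Sigma$. The term $yH^6$ vanishes on $\Sigma$ together with its gradient. Therefore (6.5) holds with $r=24$, for every $\beta$.

On the whole space,

$$\partial f=J+\beta a,\qquad J=25y^{24}+H^6+6yH^5(12yu_2-4u_3).$$

We have $a\ge0$, with equality only if $U=V=0$, that is, only if $u_2=u_3=0$. At such points $J=25y^{24}+u_4^6$, which is positive except at the origin. By compactness, $J+\beta a>0$ on the unit sphere of $(y,u)$-space for all large $\beta$.

Both $J$ and $a$ are homogeneous of weight $24$ when $y$ has weight $1$ and $u_j$ has weight $j$. Hence $\partial f>0$ at every point except the origin. We fix such a $\beta>23^{23}$ and apply Lemma 6.4. □

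This root has multiplicity $25$. By Lemma 2.7(a) it is not of any type $(\mu,m)$, so Theorem 3.6 does not apply to it, although its order is consistent with that bound.

## 7. Examples.

We give two systems small enough to be written out in full.

*Example* 1 (Theorem 4.7). Take $\mu=3$ and $n=1$, with $A=s+s^2$ and $u=y-s^2$. Then $\mathcal DA=A$ and $e=A^2/(1+4A)$. In this case the simpler choice $c_0=A^6$ already makes every term of (4.4) a polynomial. We obtain $F=(A,f)$ with

$$f=A^6+(1+4A)\Bigl[5A^4u+10A^2(1+5A)u^2+\tfrac{10}3(3+36A+100A^2)u^3\Bigr].\tag{7.1}$$

The origin is a triple root satisfying the hypotheses of [3, Theorem 5.9]. Starting points near the $y$-axis converge linearly with rate $\frac23$. An open set of starting points along the parabola $y=s^2$ converges quadratically.

*Example* 2 (Lemma 6.4). In (6.1) take

$$f=y^5-30yu_2^2+20y\,(u_4-2yu_3+2y^2u_2).$$

Then $\partial f=5y^4+30u_2^2+20H$ and $f-u\cdot f_u=y^5+30yu_2^2$. So (6.5) holds with $r=4$ and $\beta=30>27$. In the original variables,

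$$F=\begin{pmatrix}y^2-s_2\\ y^3-s_3\\ y^4-s_4\\ -9y^5+20y^3s_2+40y^2s_3-30ys_2^2-20ys_4\end{pmatrix}.\tag{7.2}$$

The root has multiplicity five. Newton's method converges to it with order at least four from every point at which the first step is defined.

Table 1 lists the iterates, evaluated from (6.2) and (6.7), for $z_0=(0,0,0,1)$. This starting point lies in the null space itself.

TABLE 1.

| $k$ | $y_k$ | $\lVert z_k\rVert$ |
|---|---|---|
| 0 | $1$ | $1$ |
| 1 | $1.143\times10^{-1}$ | $2.543$ |
| 2 | $4.224\times10^{-6}$ | $1.306\times10^{-2}$ |
| 3 | $1.051\times10^{-24}$ | $1.784\times10^{-11}$ |
| 4 | $5.369\times10^{-100}$ | $1.104\times10^{-48}$ |
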